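# SpSC Revisited: A Short Convergence Proof for Sampling-Based GNN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving averages of aggregated features reduce the gradient bias that neighbor sampling causes in Graph Neural Networks (GNNs). The Sparse Stochastic Compositional (SpSC) method saves memory by discarding the averages of nodes that have not been sampled recently. Its convergence theorem was derived from a long system of recursions coupled across layers. In this work, we prove the theorem with two short lemmas and the descent inequality. We compare each average with the exact forward pass and treat averaging as a random delay, so that only the motion of the model parameters has to be estimated. The proof is self-contained and covers the original step sizes. It gives a smaller buffer error and does not need the original small-variance assumption.

## 1 Introduction

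GNNs on large graphs are usually trained with a sample of neighbors in each layer. The sampled features pass through nonlinear layers, so the resulting gradient is biased. Stochastic Compositional Optimization (SCO) methods control such bias by keeping a moving average of each layer's output (Wang et al., 2017; Yang et al., 2019). For a GNN, this requires memory proportional to the number of nodes.

The SpSC paper (Anonymous, 2022) keeps only the nodes sampled in the last $t$ iterations. Its main result, Theorem 1 there, bounds the average squared gradient by $O(\beta)$ plus a term that decays geometrically in $t$, where $\beta$ is the averaging weight. The proof takes about forty numbered formulas and imports a lemma from earlier work.

We give a simpler proof. A moving average is the mean of its input at a geometrically distributed delay. Delays do not increase the root-mean-square size of an error sequence, so an average passes on the error of the layer below without enlarging it. If errors are measured against the exact forward pass, the cost of the delay itself depends only on how far the parameters have moved. One triangle inequality then handles every layer. We need no Lyapunov function and no estimate on the increments of the averages. The individual tools are known, and Section 4 credits them.

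## 2 Background and Motivation

We first fix notation and explain where the length of the original proof comes from.

### 2.1 GNN Training as a Compositional Problem

For a network with $T$ layers, the objective is

$$F=f^{(T+1)}\circ f^{(T)}\circ\cdots\circ f^{(1)},$$

where $f^{(T+1)}$ is the loss and $F$ is bounded below. Each $f^{(l)}$ is accessed through a sampled version $f^{(l)}_{\xi_l}$. As usual in SCO, the samples $\xi_{l,k}$ are independent across layers $l$ and iterations $k$. The exact forward pass is

$$\Phi_l=f^{(l)}\circ\cdots\circ f^{(1)},\qquad \Phi_0(\theta)=\theta .$$

We write $\nabla f$ for the transposed Jacobian. Vectors carry the Euclidean norm and matrices the operator norm.

### 2.2 Coupling Issue with Layer-by-Layer Errors

Let $y^{(l)}$ be the moving average at layer $l$. The original proof studies the residual $y^{(l)}-f^{(l)}(y^{(l-1)})$. Its target moves with $y^{(l-1)}$, so the increments of $y^{(l-1)}$ must be bounded too. These depend on the previous residual, which leads to nested sums over time and layers.

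That argument also has a gap. Formula (32) of the SpSC paper bounds the mean squared error of the stochastic gradient by an estimate that controls only its bias. Restoring the variance there adds a term of order $\alpha^2/\beta^2$, where $\alpha$ is the step size. This term does not vanish when $\alpha$ is proportional to $\beta$. Our proof lets the noise of successive steps cancel, so that the variance costs only $O(\beta)$.

## 3 Convergence of Sparse Stochastic Compositional Gradient Descent

Fix $\alpha>0$, $0<\beta<1$, an integer $t\ge1$, and initial values $\theta_0,y_0^{(1)},\dots,y_0^{(T)}$. With $y^{(0)}_{k+1}=\theta_k$, SpSC computes

$$y^{(l)}_{k+1}=(1-\beta)y^{(l)}_k+\beta f^{(l)}_{\xi_{l,k}}\big(y^{(l-1)}_{k+1}\big)-(1-\beta)^{t-1}u^{(l)}_k,\qquad 1\le l\le T,\tag{1}$$

$$\theta_{k+1}=\theta_k-\alpha\nabla_k,\qquad \nabla_k=\nabla f^{(1)}_{\xi_{1,k}}\big(y^{(0)}_{k+1}\big)\cdots\nabla f^{(T+1)}_{\xi_{T+1,k}}\big(y^{(T)}_{k+1}\big).\tag{2}$$

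For $k\ge t$, the vector $u^{(l)}_k$ agrees with $y^{(l)}_{k-t+1}$ on the nodes evicted in iteration $k$ and is zero elsewhere. For $k<t$, it is zero. This is the iteration analyzed in the appendix of the SpSC paper. The main text of that paper uses the averages from the previous iteration in (2), and we cover this variant at the end of Section 6.1.

We use the assumptions of the SpSC paper, for all layers, iterations and points $y,y'$.

**Assumption 1.** $\|\nabla f^{(l)}_{\xi_l}(y)-\nabla f^{(l)}_{\xi_l}(y')\|\le L_l\|y-y'\|$.

**Assumption 2.** $\mathbb E\|\nabla f^{(l)}_{\xi_l}(y)\|^2\le C_l^2$.

**Assumption 3.** $\mathbb E f^{(l)}_{\xi_l}(y)=f^{(l)}(y)$ and $\mathbb E\nabla f^{(l)}_{\xi_l}(y)=\nabla f^{(l)}(y)$.

**Assumption 4.** $\mathbb E\|f^{(l)}_{\xi_l}(y)-f^{(l)}(y)\|^2\le\sigma^2$.

**Assumption 5.** $\mathbb E\|y^{(l)}_k\|^2\le D^2$ for $1\le l\le T$.

The original Assumption 4 is the case $\sigma^2=\beta V^2$. It is printed without the square on the norm, but is described and used as a variance bound.

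Let $P_l=C_1\cdots C_l$, with $P_0=1$. By Assumptions 2 and 3, $f^{(l)}$ is $C_l$-Lipschitz and $\Phi_l$ is $P_l$-Lipschitz. Define

$$B_l=L_{l+1}\prod_{\substack{1\le i\le T+1\\ i\ne l+1}}C_i,\qquad A_l=\sum_{m=l}^{T}B_m\,C_{l+1}\cdots C_m ,\tag{3}$$

where an empty product equals 1. The SpSC paper introduces $A_l$ as the chain-rule coefficient of the $l$-th residual in the gradient bias, without writing it out. Formula (3) makes this coefficient explicit: an error at layer $l$ reaches layer $m$ with factor $C_{l+1}\cdots C_m$, and enters the gradient from there with factor $B_m$ (Lemma 3). We also put

$$G=P_{T+1},\qquad L=\sum_{l=0}^TB_lP_l,\qquad A=\sum_{l=1}^TA_l,$$

$$\Delta=F(\theta_0)-\inf F,\qquad R=\max_{1\le l\le T}\|y_0^{(l)}-\Phi_l(\theta_0)\|.$$

Our proof gives the following explicit bound.

**Theorem 1.** *Under Assumptions 1–5, if*

$$\frac{\alpha}{\beta}\sum_{l=1}^TA_lP_l\le\frac12,\tag{4}$$

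*then for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{2\Delta}{\alpha K}+(L\alpha+\beta)G^2+6A^2\left(\frac{R^2}{\beta K}+\beta\sigma^2+\frac{(1-\beta)^{2(t-1)}}{\beta^2}D^2\right).\tag{5}$$

Substituting the original parameters gives the main theorem of the SpSC paper. Let $C_{max}$ be the largest of $1$ and the products $C_i^2\cdots C_l^2$ with $2\le i\le l\le T$.

**Theorem 2 (Theorem 1 of Anonymous, 2022).** *Let Assumptions 1–5 hold with $\sigma^2=\beta V^2$. Suppose that $\beta\le1-2^{-1/(2T-1)}$ and*

$$0<\alpha=\beta\cdot\min\left(\frac1{2C_1T}\sqrt{\frac{2(1-\beta)^{2T-1}-1}{C_{max}}},\ \frac{2}{\sum_{l=1}^TA_l^2+16C_{max}C_1^2T}\right).$$

*Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta_k)\|^2\le O\Big(\beta+\frac1{\alpha K}\Big)+4C_{max}T^2\left(\frac{(1+C_{max})(1-\beta)^{2(t-1)}}{\alpha\beta^2}+\frac{(1-\beta)^{2t+1}}{T\alpha\beta^2}\right)D^2.\tag{6}$$

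The SpSC paper writes the first term as $O(\beta)$, having absorbed $2\Delta/(\alpha K)$ in its Formula (58). Under the same convention, namely $1/(\alpha K)=O(\beta)$, Formula (6) is its statement. By Jensen's inequality, (6) also holds with $(\mathbb E\|\nabla F(\theta_k)\|)^2$ on the left.

Theorem 1 is stronger in two further respects. It allows any initial averages, including an empty buffer. Also, with $\beta=K^{-1/2}$ and $\alpha$ a fixed multiple of $\beta$ satisfying (4), it gives the rate $O(K^{-1/2})$ for constant $\sigma$ as soon as $(1-\beta)^{2(t-1)}=O(\beta^3)$. The original bound requires $\sigma^2=O(\beta)$ and $(1-\beta)^{2(t-1)}=O(\beta^4)$. Both theorems are proved in the Appendix.

## 4 Related Work

Wang et al. (2017) analyzed two-level compositional gradient descent, and they already expand moving averages as weighted sums. Yang et al. (2019) treated several levels. Balasubramanian et al. (2020) and Chen et al. (2020) obtained level-independent rates for modified algorithms by Lyapunov arguments. Our Lemma 3 is a form of the telescoping bias bound in those two papers. They go on to convert it into a bound on layer-by-layer residuals, a step that we omit.

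Without eviction, the rate $O(K^{-1/2})$ for plain moving averages is known. Chen et al. (2021) proved it for two levels, and Shen & Chen (2022) for any number of levels, using smoothness of the tracked maps. The closest technique to ours is that of Huang et al. (2024), who work in the more general setting of coupled stochastic approximation. They also bound a tracking error by geometrically weighted multi-step displacements. Their targets depend on the lower auxiliary sequences, so the displacements of those sequences enter the bound. Jiang et al. (2026) give a recent analysis of multi-level momentum methods through two coupled families of inequalities, one for residuals and one for increments. Comparing with the exact forward pass removes this coupling and leaves one scalar inequality per layer.

Splitting a delayed displacement into drift and martingale noise, and absorbing the drift in the descent inequality, is familiar from asynchronous SGD (Lian et al., 2015). Combining bounds on time-averaged errors in place of a Lyapunov function is the small-gain approach, used for actor-critic methods by Olshevsky & Gharesifard (2022).

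## 5 Conclusion

The convergence theorem for SpSC follows from one bound on the gradient bias, one expansion of the moving average, and the descent inequality. Eviction enters only as an additive perturbation of size $(1-\beta)^{t-1}D/\beta$. The same argument accounts for the gradient variance that the original proof omits.

## 6 Appendix

### 6.1 Proof of Theorem 1

For a random sequence indexed by $k$, define

$$\|x_k\|_{\rm rms}=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|x_k\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality. If $x_k=0$ for $k<0$, then $\|x_{k-j}\|_{\rm rms}\le\|x_k\|_{\rm rms}$ for every delay $j\ge0$. Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and put

$$g_k=\mathbb E[\nabla_k\mid\mathcal F_k],\qquad \delta_l=\|y^{(l)}_{k+1}-\Phi_l(\theta_k)\|_{\rm rms}.$$

Note that $\delta_0=0$.

#### 6.1.1 Supporting Lemmas

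**Lemma 3.** *The function $F$ is $L$-smooth, $\mathbb E\|\nabla_k\|^2\le G^2$, and*

$$\|g_k-\nabla F(\theta_k)\|_{\rm rms}\le\sum_{l=1}^TB_l\delta_l .$$

*Proof.* Fix $\theta$ and independent samples $\xi_1,\dots,\xi_{T+1}$. For $0\le l\le T$, let $x^{(l)}$ be any function of $\xi_1,\dots,\xi_l$. Put

$$J_l=\nabla f^{(l)}_{\xi_l}(x^{(l-1)}),\qquad \bar J_l=\nabla f^{(l)}_{\xi_l}(\Phi_{l-1}(\theta)).$$

Given $\xi_1,\dots,\xi_{l-1}$, both matrices have second moment at most $C_l^2$. Integrating out the samples from last to first, a product of their norms over distinct layers has second moment at most the product of the corresponding $C_l^2$. In particular, $\mathbb E\|J_1\cdots J_{T+1}\|^2\le G^2$.

Independence and Assumption 3 give $\mathbb E[\bar J_1\cdots\bar J_{T+1}]=\nabla F(\theta)$. Moreover,

$$J_1\cdots J_{T+1}-\bar J_1\cdots\bar J_{T+1}=\sum_{l=0}^T\bar J_1\cdots\bar J_l\,(J_{l+1}-\bar J_{l+1})\,J_{l+2}\cdots J_{T+1}.$$

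Bound the middle factor by Assumption 1, and separate it from the other factors by Cauchy–Schwarz. This yields

$$\big\|\mathbb E[J_1\cdots J_{T+1}]-\nabla F(\theta)\big\|\le\sum_{l=0}^TB_l\big(\mathbb E\|x^{(l)}-\Phi_l(\theta)\|^2\big)^{1/2}.\tag{7}$$

The choice $x^{(l)}=\Phi_l(\theta')$ shows that $F$ is $L$-smooth. For the other two claims, condition on $\mathcal F_k$, choose $\theta=\theta_k$ and $x^{(l)}=y^{(l)}_{k+1}$, and take the rms norm of (7). □

**Lemma 4.** *For $1\le l\le T$,*

$$\delta_l\le C_l\delta_{l-1}+\frac{\alpha}{\beta}P_l\big(\|g_k\|_{\rm rms}+\sqrt\beta\,G\big)+\varepsilon,\qquad\text{where}\quad \varepsilon=\frac{R}{\sqrt{\beta K}}+\sqrt\beta\,\sigma+\frac{(1-\beta)^{t-1}}{\beta}D .$$

*Proof.* Let $z_k=\Phi_l(\theta_k)$. Formula (1) reads $y^{(l)}_{k+1}=(1-\beta)y^{(l)}_k+\beta(z_k+\eta_k+h_k)$, where

$$\eta_k=f^{(l)}_{\xi_{l,k}}\big(y^{(l-1)}_{k+1}\big)-f^{(l)}\big(y^{(l-1)}_{k+1}\big),\qquad h_k=f^{(l)}\big(y^{(l-1)}_{k+1}\big)-z_k-\frac{(1-\beta)^{t-1}}{\beta}u^{(l)}_k .$$

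For $k<0$, set $\theta_k=\theta_0$ and let $\eta_k,h_k,\nabla_k,g_k$ be zero. The weights $p_j=\beta(1-\beta)^j$, $j\ge0$, form a probability distribution with mean at most $1/\beta$. Unrolling the recursion and using $\sum_{j>k}p_j=(1-\beta)^{k+1}$, we get

$$y^{(l)}_{k+1}-z_k=(1-\beta)^{k+1}\big(y^{(l)}_0-z_0\big)+\sum_jp_j\eta_{k-j}+\sum_jp_jh_{k-j}+\sum_jp_j(z_{k-j}-z_k).\tag{8}$$

We bound the rms norms of the four terms in order.

1. The first is at most $R/\sqrt{\beta K}$, by summing a geometric series.

2. The $\eta_k$ are martingale differences, hence orthogonal. So the second is at most $\sigma(\sum_jp_j^2)^{1/2}\le\sqrt\beta\,\sigma$.

3. Delays do not increase the norm, so the third is at most $\|h_k\|_{\rm rms}$. Since $z_k=f^{(l)}(\Phi_{l-1}(\theta_k))$ and $\mathbb E\|u_k^{(l)}\|^2\le D^2$, this is at most $C_l\delta_{l-1}+(1-\beta)^{t-1}D/\beta$.

4. Write
$$\theta_{k-j}-\theta_k=\alpha\sum_{i=1}^jg_{k-i}+\alpha\sum_{i=1}^j(\nabla_{k-i}-g_{k-i}).$$
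The last sum consists of martingale differences with second moments at most $G^2$. Hence $\|z_{k-j}-z_k\|_{\rm rms}\le\alpha P_l\big(j\|g_k\|_{\rm rms}+\sqrt j\,G\big)$. We have $\sum_jjp_j\le1/\beta$ and, by Jensen's inequality, $\sum_j\sqrt j\,p_j\le1/\sqrt\beta$. So the fourth is at most $\frac\alpha\beta P_l\big(\|g_k\|_{\rm rms}+\sqrt\beta\,G\big)$.

Adding the four bounds proves the lemma. □

#### 6.1.2 Remaining Steps towards Theorem 1

Let $b=\|g_k-\nabla F(\theta_k)\|_{\rm rms}$. By (3), $B_l=A_l-C_{l+1}A_{l+1}$, with $A_{T+1}=0$. The two lemmas and (4) therefore give

$$b\le\sum_{l=1}^TB_l\delta_l=\sum_{l=1}^TA_l(\delta_l-C_l\delta_{l-1})\le\tfrac12\|g_k\|_{\rm rms}+\tfrac12\sqrt\beta\,G+A\varepsilon.\tag{9}$$

By Cauchy–Schwarz with weights $\frac14,\frac14,\frac12$,

$$b^2\le\|g_k\|_{\rm rms}^2+\beta G^2+2A^2\varepsilon^2.\tag{10}$$

Since $F$ is $L$-smooth,

$$\mathbb EF(\theta_{k+1})\le\mathbb EF(\theta_k)-\alpha\,\mathbb E\langle\nabla F(\theta_k),g_k\rangle+\tfrac12L\alpha^2G^2 .$$

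Sum over $0\le k<K$ and use $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$ to obtain

$$\|\nabla F(\theta_k)\|_{\rm rms}^2+\|g_k\|_{\rm rms}^2\le\frac{2\Delta}{\alpha K}+L\alpha G^2+b^2.\tag{11}$$

Insert (10) and cancel $\|g_k\|^2_{\rm rms}$, which is at most $G^2$ and thus finite. Finally, $\varepsilon^2$ is at most three times the sum of the squares of its three terms. This gives (5). □

**The variant with previous averages.** Suppose that (2) uses $y_k^{(l)}$ in place of $y_{k+1}^{(l)}$ for $l\ge1$. Lemma 4 is unchanged, and Lemma 3 holds with $\delta_l$ replaced by

$$\|y_k^{(l)}-\Phi_l(\theta_k)\|_{\rm rms}\le\|y_k^{(l)}-\Phi_l(\theta_{k-1})\|_{\rm rms}+\alpha P_lG\le\delta_l+R/\sqrt K+\alpha P_lG .$$

Since $B_l\le A_l$, the right side of (9) grows by at most $AR/\sqrt K+\beta G/2$. Thus (5) holds with $R^2$ and $\beta G^2$ multiplied by four, which does not affect Theorem 2.

### 6.2 Proof of Theorem 2

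Put $a^2=\sum_{l=1}^TA_l^2$ and $c^2=C_{max}C_1^2T$. The hypotheses give $\beta\le\frac12$ and $\alpha(a^2+16c^2)\le2\beta$. Since $P_l^2\le C_{max}C_1^2$ for $1\le l\le T$, Cauchy–Schwarz yields

$$\sum_{l=1}^TA_lP_l\le ac\le\frac{a^2+16c^2}{8}\le\frac{\beta}{4\alpha},\qquad A^2\le Ta^2\le\frac{2T\beta}{\alpha}.$$

The first inequality verifies (4). By the second, the right side of (5) is at most

$$\frac{2\Delta+12TR^2}{\alpha K}+(L\alpha+\beta)G^2+6A^2\beta^2V^2+12T\beta\cdot\frac{(1-\beta)^{2(t-1)}}{\alpha\beta^2}D^2 .$$

The two middle terms are $O(\beta)$, because $\alpha\le\beta/(8c^2)$. In the last term, $12T\beta\le6T\le4C_{max}(1+C_{max})T^2$. This proves (6). □
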